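# A Short Proof that Weighted Matchings Can Be Approximated within 2/3 − ε in Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the weighted matching problem one looks for a heaviest set of pairwise disjoint edges in a graph with nonnegative edge weights. Drake and Hougardy showed that, for every fixed $\varepsilon>0$, a deterministic linear time algorithm can guarantee a fraction $\frac23-\varepsilon$ of the optimum. We give a short, self-contained proof of their theorem that needs no augmenting paths, no sorting or rounding of weights, and no randomness. The algorithm runs $O(1/\varepsilon^2)$ rounds of an auction, each in linear time, and then colors the chosen edges greedily with three colors.

## 1 Introduction

Let $G=(V,E)$ be a graph with $n$ vertices, $m$ edges and nonnegative real edge weights. A set of pairwise disjoint edges is called a *matching*, and the *weighted matching problem* asks for a matching of largest total weight. Edmonds [9] showed that the problem can be solved in polynomial time, and Gabow [10] obtained the bound $O(nm+n^2\log n)$.

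On very large graphs one may prefer to give up some weight in return for linear running time. We say that an algorithm has *performance ratio* $c$ if its output always weighs at least $c$ times the optimum. The ratio $\frac12$ was reached in linear time by Preis [15], and in a simpler way by Drake and Hougardy [5]. The latter authors then proved the following result [6, 7], for which we give a new proof.

**Main Theorem.** *Fix any $\varepsilon>0$. On graphs with nonnegative edge weights, the weighted matching problem has a deterministic approximation algorithm that runs in linear time and has performance ratio $\frac23-\varepsilon$.*

The proof in [6] improves a matching along short alternating paths and cycles. It has to show that enough of these exist, find good ones quickly, and control their overlaps by an amortized analysis. Pettie and Sanders [14] simplified this approach. They give a simple randomized algorithm, whose guarantee holds in expectation, and a more involved deterministic one. Both still rest on the existence of short augmentations and on a search for them. Duan and Pettie [8] later reached the ratio $1-\varepsilon$ in linear time by means of scaling and blossoms.

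Our algorithm does not maintain a matching. Instead, each vertex may buy one of its neighbors, and each vertex may be owned by one of its neighbors. We call such a system of purchases an assignment. The fraction $\frac23$ then comes from two observations. An optimal matching yields an assignment of *twice* its weight, and every assignment splits into *three* matchings. A heavy assignment is found by an auction. The analysis consists of one inequality: in each round, either the current assignment is already heavy or the sum of all prices rises substantially. As this sum never exceeds the weight of the assignment, a constant number of rounds is enough.

The ingredients have a history. Assignments are the matchings of the bipartite double cover used by Nemhauser and Trotter [13]. That rounding them costs a factor of at most $\frac23$ is a classical fact about half-integral matchings; see Balinski [2] and the account by Vazirani [17]. Auction algorithms go back to Bertsekas [3] and to Demange, Gale and Sotomayor [4]. The idea of stopping after $O(1/\varepsilon^2)$ rounds, with the prices serving as a potential, is due to Assadi, Liu and Tarjan [1], who treat unweighted bipartite graphs. Their algorithm was simplified in [11] and extended to weighted bipartite graphs, with more rounds and additional techniques, in [12]. An auction in rounds for weighted matroid intersection is given in [16].

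The closest earlier work is the multiplicative auction of Zheng and Henzinger [18] for bipartite graphs, from which we take the rule of raising a price by a fixed fraction of the edge weight. Applying their theorem to the double cover would also prove the Main Theorem. To reach linear time, however, they discard light edges, make $O(1/\varepsilon)$ scaled copies of each remaining edge, round these to powers of $1+\varepsilon$, and radix sort them into a queue for each buyer. Our contribution is the inequality of Lemma 3, which shows that all of this can be omitted: it suffices to scan the unsorted adjacency lists a constant number of times, whatever the weights are.

We pay for this simplicity in the dependence on $\varepsilon$. Our algorithm makes $O(\varepsilon^{-2})$ passes over the graph. The analysis in [6] gives $O(\varepsilon^{-2}\log\frac1\varepsilon)$ passes, but the corresponding factor in the running time is only $O(\varepsilon^{-1})$ in [7, 18] and $O(\log\frac1\varepsilon)$ in [14].

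Section 2 fixes the notation, and Section 3 turns assignments into matchings. Section 4 describes the auction and completes the proof. None of the cited results is used in the proofs.

## 2 Preliminaries

Throughout, $G=(V,E)$ is a simple graph given by adjacency lists, $w:E\to\mathbb R_{\ge0}$ is its weight function, and $M_{opt}$ is a matching of maximum weight. For a real function $f$ and a subset $S$ of its domain we write $f(S):=\sum_{x\in S}f(x)$. As usual, an arithmetic operation or a comparison takes constant time, and *linear time* means $O(n+m)$.

Each edge $uv$ gives two *arcs* $(u,v)$ and $(v,u)$, both of weight $w(uv)$. The arc $(u,v)$ *leaves* $u$ and *enters* $v$.

## 3 Assignments

An *assignment* is a set $A$ of arcs such that at most one arc of $A$ leaves each vertex and at most one enters it. It may contain both arcs of an edge, in which case both count towards $w(A)$. A vertex is *free* if no arc of $A$ leaves it.

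**Lemma 1.** *From an assignment $A$ one can compute in time $O(n)$ a matching of weight at least $\frac13 w(A)$.*

*Proof.* An arc $(u,v)\in A$ shares a vertex with at most two other arcs of $A$, namely the one entering $u$ and the one leaving $v$. So we can color the at most $n$ arcs one after another with three colors, giving each a color not yet used on an arc that it meets. This takes constant time per arc. Each color class is a matching, and the heaviest one weighs at least $\frac13w(A)$. □

It remains to find an assignment whose weight is at least nearly $2\,w(M_{opt})$.

## 4 The Algorithm

The algorithm is given in Figure 1. It depends on a positive integer $k$ and stores for every vertex $v$ a *price* $p(v)$ and a *gain* $g(v)$. A free vertex $u$ can take a neighbor $v$ from its present owner by raising $p(v)$ by $w(uv)/k$. The gain of $u$ is then $w(uv)$ minus the new price. The vertex $u$ chooses a neighbor that makes this gain as large as possible, and buys nothing if no positive gain is available.

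**Algorithm auction** $(G=(V,E),\ w,\ k)$

```
 1  A := ∅,  B := ∅,  p(v) := g(v) := 0 for all v ∈ V
 2  repeat k² times
 3      F := the set of free vertices
 4      for each u ∈ F, one after another, do
 5          g(u) := max( {0} ∪ {(1 − 1/k)·w(uv) − p(v) : uv ∈ E} )
 6          if g(u) > 0 then
 7              let v be a neighbor attaining the maximum
 8              remove from A the arc entering v, if any, and add (u,v)
 9              p(v) := p(v) + w(uv)/k
10      if w(A) > w(B) then B := A
11  return B
```

**Fig. 1.** The auction that computes a heavy assignment.

One execution of lines 3–10 is called a *round*, and one execution of lines 5–9 is a *turn* of $u$. The set $F$ stays fixed during a round, so a vertex that loses its arc waits for the next round. Gains and prices are nonnegative, and prices never fall. A vertex $u\in F$ is still free when its turn begins, since arcs leaving $u$ are added only in turns of $u$. Hence $A$ is always an assignment.

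**Lemma 2.** *The following statements hold initially and after every turn.*

*(i) If $u$ has had a turn, then $(1-\frac1k)\,w(uv)\le g(u)+p(v)$ for every neighbor $v$ of $u$.*

*(ii) If $T$ is the set of vertices that are not free, then $w(A)=g(T)+p(V)$.*

*Proof.* The inequality in (i) holds whenever line 5 sets $g(u)$, and rising prices preserve it.

At the end of a turn that adds the arc $(u,v)$, lines 5 and 9 give
$$w(uv)=g(u)+p(v).$$
As long as this arc stays in $A$, the vertex $u$ has no further turn and the price of $v$ does not change. So the equation holds for all arcs of $A$. Once some arc of $A$ enters a vertex, some arc always does. Thus a vertex that no arc of $A$ enters still has price $0$, and summing the equation over $A$ gives (ii). □

The next lemma says that a round which starts from a light assignment must raise the prices.

**Lemma 3.** *Let $A$ and $p$ be the assignment and the prices at the start of a round, and let $p'$ be the prices at its end. Then*
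$$2\left(1-\tfrac1k\right)w(M_{opt})\;\le\;w(A)+k\,\bigl(p'(V)-p(V)\bigr).$$

*Proof.* Let $g'$ denote the gains at the end of the round. By then every vertex has had a turn, because $F=V$ in the first round. Sum Lemma 2(i) over both arcs of every edge of $M_{opt}$. As these edges are disjoint and all gains and prices are nonnegative, we get
$$2\left(1-\tfrac1k\right)w(M_{opt})\;\le\;g'(V\setminus F)+g'(F)+p'(V). \tag{1}$$

The vertices outside $F$ keep their gains during the round. So Lemma 2(ii), applied at the start of the round, gives
$$g'(V\setminus F)=w(A)-p(V). \tag{2}$$

Each $u\in F$ has exactly one turn in the round. Either $g'(u)=0$, or $u$ raises the price of some $v$ by $w(uv)/k$, and then $g'(u)\le(k-1)\cdot w(uv)/k$ by line 5. Therefore
$$g'(F)\le(k-1)\bigl(p'(V)-p(V)\bigr). \tag{3}$$

Substituting (2) and (3) into (1) proves the lemma. □

**Theorem 1.** *For every positive integer $k$, the algorithm auction returns in time $O(k^2(n+m))$ an assignment $B$ with*
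$$w(B)\;\ge\;2\cdot\frac{k-1}{k+1}\cdot w(M_{opt}).$$

*Proof.* At the start and at the end of every round we have $w(A)\le w(B)$, where $B$ is the output. The sum of the prices starts at $0$, and by Lemma 2(ii) its final value is at most $w(B)$. So in one of the $k^2$ rounds it rises by at most $w(B)/k^2$. For this round Lemma 3 yields
$$2\left(1-\tfrac1k\right)w(M_{opt})\;\le\;\left(1+\tfrac1k\right)w(B),$$
which is the claimed bound.

We store with each vertex the arcs of $A$ that enter and leave it. A turn of $u$ then consists of one scan of the adjacency list of $u$ and constantly many further steps. Lines 3 and 10 take time $O(n)$. Hence each round takes time $O(n+m)$. □

The running time does not hide any arithmetic with long numbers. If the weights are integers of size at most $W$, then all prices and gains are multiples of $1/k$ between $0$ and $W$.

Combining Theorem 1 with Lemma 1 finishes the proof.

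**Main Theorem.** *Fix any $\varepsilon>0$. On graphs with nonnegative edge weights, the weighted matching problem has a deterministic approximation algorithm that runs in linear time and has performance ratio $\frac23-\varepsilon$.*

*Proof.* Run the algorithm auction with $k:=\lceil 4/(3\varepsilon)\rceil$ and apply Lemma 1 to its output. By Theorem 1 the resulting matching $M$ satisfies
$$w(M)\;\ge\;\frac23\cdot\frac{k-1}{k+1}\cdot w(M_{opt})\;=\;\left(\frac23-\frac{4}{3(k+1)}\right)w(M_{opt})\;\ge\;\left(\frac23-\varepsilon\right)w(M_{opt}).$$
The total time is $O(k^2(n+m))$, and $k$ depends only on $\varepsilon$. □
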